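# Agnostic Learning of Monomials by Polynomial Thresholds of Nearly Logarithmic Degree is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that noisy monomials cannot be weakly learned by polynomial threshold functions (PTFs), even when the degree grows with the number $n$ of variables. Let $d=(\log n)^\alpha$ and $\epsilon=2^{-(\log n)^\beta}$. Given a distribution of labeled Boolean examples on which some monomial has error at most $\epsilon$, it is hard to reach agreement above $1/2+\epsilon$ with any Boolean function of $1/\epsilon$ PTFs of degree $d$. The problem is NP-hard when $\alpha+\beta<1/4$, and NP-hard under quasi-polynomial reductions when $\alpha+\beta<1$. Feldman, Guruswami, Raghavendra and Wu proved hardness for one halfspace and constant $\epsilon$, and Ghoshal and Saket extended it to constantly many halfspaces.

The proof uses no invariance principle and no critical index. We couple the positive and negative examples so that, when the underlying Label Cover instance is far from satisfiable, every low-degree polynomial usually takes the same value on both up to a factor of two. The main tool is a multiplicative stability lemma for polynomials on the hypercube whose parameters are polynomial in the degree.

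## 1 Introduction

A monomial, or conjunction of literals, is easy to learn from correctly labeled examples. In the *agnostic* model the labels are arbitrary, and the learner must compete with the best monomial. Polynomial threshold functions are natural hypotheses for this task. Polynomial kernel methods produce them, and so does the algorithm of Kalai, Klivans, Mansour and Servedio [KKMS08], which agnostically learns monomials using degree $\tilde O(\sqrt n)$.

Feldman, Guruswami, Raghavendra and Wu [FGRW12] showed that degree one does not suffice for efficient learning. For every constant $\epsilon>0$, it is NP-hard to find a halfspace with agreement $1/2+\epsilon$ when a monomial has agreement $1-\epsilon$. We prove that hardness persists for growing degree, for arbitrary combinations of many PTFs, and for $\epsilon$ below every inverse power of $\log n$.

**Theorem 1.1.** *Fix constants $\alpha,\beta>0$, and let $d=(\log n)^\alpha$ and $\epsilon=2^{-(\log n)^\beta}$. Given a circuit that samples labeled examples from $\{0,1\}^n\times\{0,1\}$, consider the problem of distinguishing the following cases.*

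- *Yes: some monomial agrees with a random example with probability at least $1-\epsilon$, and rejects every negative example.*
- *No: every Boolean function of at most $1/\epsilon$ PTFs of degree at most $d$ agrees with a random example with probability at most $1/2+\epsilon$.*

*(a) If $\alpha+\beta<1/4$, the problem is NP-hard.*

*(b) If $\alpha+\beta<1$, it is NP-hard under deterministic quasi-polynomial-time reductions.*

*(c) If $d$ and $\epsilon$ are instead arbitrary constants, it is NP-hard even for the uniform distribution on an explicit list of examples, with repetitions allowed.*

Part (c) contains the theorem of [FGRW12]. In parts (a) and (b) the support of the distribution is too large to list, but a sampler is all that is needed to run a learning algorithm.

**Corollary 1.2.** *Let $\alpha+\beta<1/4$. Consider a polynomial-time learner that always outputs an efficiently evaluable function of at most $1/\epsilon$ PTFs of degree at most $d$. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot achieve agreement $1/2+2\epsilon$ with probability $2/3$ on every distribution where some monomial has error at most $\epsilon$. For $\alpha+\beta<1$ the same holds for quasi-polynomial-time learners, unless NP has randomized quasi-polynomial-time algorithms.*

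Our reduction has size exponential in $d$, so it does not go past degree $\log n$. We leave open the range between $\log n$ and $\sqrt n$.

### Previous work

Optimal hardness for proper weak agnostic learning is proved in [FGKP09] for monomials and in [FGKP09, GR09] for halfspaces. Khot and Saket [KS08] ruled out learning noisy monomials by CNFs of constant width. That result is not implied by [FGRW12]. It does follow from Theorem 1.1, since a CNF of width $d$ is a PTF of degree $d$.

The closest published result is due to Ghoshal and Saket [GS21]. They rule out any function of constantly many halfspaces for constant $\epsilon$, and pose the extension to functions of PTFs as an open problem. When the target is a general halfspace over $\mathbb R^n$, hardness is known for PTFs of degree two [DOSW11] and of any constant degree [BGS18]. Theorem 1.1 strengthens these results as well, since monomials are halfspaces.

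For unrestricted hypotheses, hardness of agnostic learning is known under cryptographic assumptions (see [DV21]), and there are barriers to deriving it from $\mathrm P\ne\mathrm{NP}$ [ABX08].

We use several earlier ideas:

- Coupling the two kinds of examples is how [BGS18, GS21] handle functions of several thresholds. Our random sets of labels are in the spirit of [FGKP09, KS08].
- The relative change of a polynomial under noise was studied by Kane [Kan14], with bounds at least exponential in the degree. The recent proof of the asymptotic Gotsman–Linial conjecture [OAI26] controls changes of *sign*, with linear dependence on the degree. Our Lemma 3.1 also controls *magnitude*. Its proof is self-contained, but it takes from [OAI26] the idea of studying edges through projections onto weighted spaces of polynomials. The dimension count goes back to [ABFR94].
- Noise at geometrically spaced densities appears in lower bounds for probabilistic polynomials computing OR [MNV16, HS19].
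- Appendix B adapts the two-query composition of [MR10, DH13].

**Organization of the paper.** Section 2 outlines the argument and Section 3 develops the analytic tools. Section 4 constructs and analyzes a test, which Section 5 combines with Label Cover. The appendices prove the stability lemma and construct the Label Cover instances.

**Notation.** A PTF of degree $d$ is a function $\mathbf 1[P(x)\ge0]$, where $P$ is a real polynomial of total degree at most $d$. We regard $P$ as defined on all of $\mathbb R^n$. From now on $d$ is a positive integer. Vector norms are Euclidean.

For distributions $\mathcal U,\mathcal V$ on $\mathbb R^n$, we write $\mathcal U+\mathcal V$ for the law of the sum of independent samples. We write $K\star\mathcal U$ for the law of $\sum_{j=1}^K b_jU_j$, where the $U_j\sim\mathcal U$ and the uniform bits $b_j\in\{0,1\}$ are all independent.

## 2 Proof Overview

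The starting point is Label Cover, with a soundness condition stated in terms of lists.

**Definition 2.1.** A Label Cover instance $\mathcal L$ consists of a bipartite multigraph $(V,W,E)$ in which all vertices of $V$ have equal degree, a label set $\Sigma_v$ for each $v\in V$, a label set $\Sigma$ for $W$, and a map $\pi_e:\Sigma_v\to\Sigma$ for each edge $e=(v,w)$. A labeling $\Lambda$ satisfies $e$ if $\pi_e(\Lambda(v))=\Lambda(w)$. The *value* of $\mathcal L$ is the largest fraction of edges satisfied by a labeling.

The instance is *$(d,L,\eta)$-sound* if the following holds for all lists $S_w\subseteq\Sigma$ of size at most $L$. At most an $\eta$ fraction of the vertices $v\in V$ have a label $a$ such that $\pi_e(a)\in S_w$ for at least a $1/(2d)$ fraction of the edges $e=(v,w)$ at $v$.

### 2.1 Hardness under quasi-polynomial reductions

Let $Y=\{(v,a):v\in V,\ a\in\Sigma_v\}$. We use two kinds of random subsets of $Y$. A *probe* consists of all labels of one vertex $v$. A *cluster* consists of all labels that project into a sparse random set of labels of one vertex $w$. A satisfying labeling meets every probe and very few clusters. In a sound instance, however, a narrow monotone DNF that accepts many probes must also accept many clusters.

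Each $y\in Y$ receives a block of Boolean variables. A positive example $X$ is noise placed on the blocks of several clusters. The coupled negative example is $X+\xi$, where $\xi$ places a single $1$ in each block of a probe.

Suppose that $P(X+\xi)$ and $P(X)$ have different signs. Then some discrete derivative of $P$ at $X$, along at most $d$ coordinates of $\xi$, is not negligible compared with $P(X)$. Call the corresponding subset of $Y$ *heavy*. The heavy sets form a DNF of width $d$, so it suffices to show that a fresh cluster rarely contains one. This takes three steps.

1. Adding noise on the fresh cluster hardly changes $P$, since $X$ already includes many pieces of the same kind.
2. Once that noise is present, every derivative along the cluster is negligible.
3. A derivative is itself a polynomial of degree at most $d$. If it is negligible at each of $d+1$ noise densities, then it is negligible with no added noise.

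All three steps follow from the stability lemma. The DNF argument needs lists of size $(2d/\epsilon)^{O(d)}$, and parallel repetition provides suitable instances of quasi-polynomial size.

### 2.2 Obtaining NP-hardness

Definition 2.1 is lopsided. The lists are exponentially large in $d$, while the agreement threshold is only $1/(2d)$. In two-query composition, the length of a label grows linearly with the inverse threshold but only polylogarithmically with the list size. One round of composition therefore gives instances of polynomial size, as long as $d\log(2d/\epsilon)=o((\log N)^{1/4})$ for a formula of size $N$.

## 3 Preliminaries

### 3.1 Multiplicative Stability

The following lemma is proved in Appendix A.

**Lemma 3.1 (Stability).** *There is an absolute constant $c$ such that for $0<\theta\le1/2$ and $t\ge(2d/\theta)^c$, every real polynomial $P$ of degree at most $d$ satisfies*
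$$\Pr\big[\,|P(y)-P(x)|>\theta|P(x)|\,\big]\le\theta,$$
*where $x$ is uniform in $\{0,1\}^t$ and $y$ is a uniform neighbor of $x$.*

Put $K(\theta)=\lceil(16d/\theta)^c\rceil$. We apply the lemma in the following form.

**Lemma 3.2 (Absorption).** *Let $\mathcal U,\mathcal V$ be distributions on $\mathbb R^n$, and let $X\sim\mathcal V+K(\theta)\star\mathcal U$ and $U\sim\mathcal U$ be independent. If $F$ is a finite vector of polynomials of degree at most $d$, then*
$$\Pr\big[\,\|F(X+U)-F(X)\|>\theta\|F(X)\|\,\big]\le\theta .$$

*Proof.* First consider a single polynomial $P$. Let $t=K(\theta)+1$, and draw $X_0\sim\mathcal V$ and $U_1,\dots,U_t\sim\mathcal U$ independently. Apply Lemma 3.1, with parameter $\theta/8$, to $b\mapsto P(X_0+\sum_jb_jU_j)$. Conditioned on the flipped bit going from $0$ to $1$, the two arguments of $P$ are distributed as $(X,X+U)$. Hence
$$\Pr\big[\,|P(X+U)-P(X)|>(\theta/8)|P(X)|\,\big]\le\theta/4. \tag{1}$$

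Now take $P=\langle g,F\rangle$ for a standard Gaussian vector $g$. For fixed $X,U$, with probability at least $1/2$ we have both
$$|P(X+U)-P(X)|\ge\tfrac14\|F(X+U)-F(X)\|\quad\text{and}\quad|P(X)|\le2\|F(X)\|.$$
So the event in the lemma implies the event in (1) with conditional probability at least $1/2$. ∎

### 3.2 Noise at Many Scales

**Lemma 3.3.** *Let $\mathcal Z_0$ be any distribution on $\mathbb R^n$, and define $\mathcal Z_{\ell+1}=\mathcal Z_\ell+K(\theta)\star\mathcal Z_\ell$. Draw $Z_\ell\sim\mathcal Z_\ell$ independently for $0\le\ell\le d$. For every polynomial $G$ of degree at most $d$, with probability at least $1-d^2\theta$,*
$$|G(0)|\le2\max_{0\le \ell\le d}|G(Z_\ell)|.$$

*Proof.* Set $G_0=G$ and $G_{j+1}(z)=G_j(z)-G_j(z+Z_j)$. Each step lowers the degree, so $G_{d+1}=0$. Telescoping at $z=0$ gives
$$G(0)=\sum_{\ell=0}^dG_\ell(Z_\ell).$$

For $j<\ell$, the distribution $\mathcal Z_\ell$ has $K(\theta)\star\mathcal Z_j$ as an independent summand, and $G_j$ depends only on $Z_0,\dots,Z_{j-1}$. By Lemma 3.2, $|G_{j+1}(Z_\ell)|\le\theta|G_j(Z_\ell)|$ except with probability $\theta$.

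There are $\binom{d+1}2\le d^2$ pairs $j<\ell$. When all these inequalities hold, $|G_\ell(Z_\ell)|\le\theta^\ell|G(Z_\ell)|$ for every $\ell$. The claim follows since $\sum_\ell\theta^\ell\le2$. ∎

## 4 Construction of the Test

Throughout this section $Y$ is a finite set and $0<\eta\le1/2$. We are given two distributions on subsets of $Y$ of size at most $M$: a distribution $\mathcal C$ of clusters and a distribution $\mathcal T$ of probes.

**Definition 4.1.** We say that $\mathcal C$ *covers* $\mathcal T$ if the following holds for every family $\Phi$ of nonempty subsets of $Y$ of size at most $d$. If a random probe contains a member of $\Phi$ with probability greater than $\eta$, then a random cluster contains a member of $\Phi$ with probability greater than $\eta/8$.

### 4.1 The Noise Distribution

Set
$$\theta=\frac{\eta^2}{40d^2},\qquad \theta'=\frac{\theta}{16M^2},\qquad K=K(\theta),\qquad s=K(\theta'),$$
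$$R=(K+1)^{d+1}sM,\qquad m=\lceil R^2/\eta\rceil .$$
Coordinates are indexed by $Y\times[m]$, and $e_{y,i}$ denotes a unit vector. Let $\mathcal G_y$ be the law of $e_{y,i}$ for uniform $i\in[m]$. For $C\subseteq Y$ define
$$\mathcal Z_0(C)=\sum_{y\in C}s\star\mathcal G_y,\qquad \mathcal Z_{\ell+1}(C)=\mathcal Z_\ell(C)+K\star\mathcal Z_\ell(C).$$
The noise distribution $\mathcal N$ picks $C\sim\mathcal C$ and a uniform $\ell\in\{0,\dots,d\}$, and outputs a sample of $\mathcal Z_\ell(C)$.

### 4.2 The Test

> 1. Draw $X\sim K\star\mathcal N$.
> 2. Draw a probe $T\sim\mathcal T$ and a uniform map $\sigma:Y\to[m]$. Let $\xi=\sum_{y\in T}e_{y,\sigma(y)}$.
> 3. Obtain $x^+$ from $X$, and $x^-$ from $X+\xi$, by replacing every positive entry with $1$.
> 4. Output $(x^+,1)$ or $(x^-,0)$, each with probability $1/2$.

**Theorem 4.2 (Completeness).** *Suppose $S\subseteq Y$ meets every probe, and meets a random cluster with probability at most $p$. Then the monomial $\bigwedge_{y\in S,\,i\in[m]}\neg x_{y,i}$ rejects every negative example and has error at most $Kp/2$.*

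**Theorem 4.3 (Soundness).** *If $\mathcal C$ covers $\mathcal T$, then every PTF $f$ of degree at most $d$ satisfies $\Pr[f(x^+)\ne f(x^-)]\le3\eta$. Consequently, every Boolean function of $k$ such PTFs has agreement at most $1/2+3k\eta/2$.*

*Proof of Theorem 4.2.* The vector $\xi$ always has a $1$ in the block of some $y\in S$. The vector $X$ is nonzero on such a block only if one of its at most $K$ clusters meets $S$. ∎

### 4.3 Proof of Soundness (Theorem 4.3)

Fix a polynomial $P$ of degree at most $d$. Given $\sigma$, define
$$\Delta_yG(z)=G(z+e_{y,\sigma(y)})-G(z),\qquad \Delta_A=\prod_{y\in A}\Delta_y .$$
A nonempty set $A\subseteq Y$ is *heavy* if
$$|\Delta_AP(X)|>(4M)^{-|A|}\,|P(X)|.$$
The family of heavy sets depends only on $(X,\sigma)$. Its members have size at most $d$, because higher derivatives vanish.

**Lemma 4.4 (Clusters avoid heavy sets).** *Let $C\sim\mathcal C$ be independent of $(X,\sigma)$. The probability that $C$ contains a heavy set is at most $\eta^2/8$.*

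*Proof.* Given $C$, draw $Z_\ell\sim\mathcal Z_\ell(C)$ for $0\le\ell\le d$, independently of each other and of $(X,\sigma)$.

*Step 1.* For uniform $\ell$, the vector $Z_\ell$ is a sample of $\mathcal N$ independent of $X$. Apply Lemma 3.2 and sum over the $d+1$ values of $\ell$. Except with probability $(d+1)\theta$,
$$|P(X+Z_\ell)|\le2|P(X)|\qquad\text{for all }\ell. \tag{2}$$

*Step 2.* Fix $\ell$ and $C=\{y_1,\dots,y_r\}$, and let $B=16M$. For $0\le j\le r$ define the vector of polynomials
$$F_j=\big(B^{|A|}\Delta_AP\big)_{A\subseteq\{y_1,\dots,y_j\}}.$$
Then $F_0=P$, and at every point
$$\|F_j\|^2=\|F_{j-1}\|^2+B^2\|\Delta_{y_j}F_{j-1}\|^2.$$

The vector $F_{j-1}$ depends only on $\sigma(y_1),\dots,\sigma(y_{j-1})$. The point $X+Z_\ell$ has $s\star\mathcal G_{y_j}$ as an independent summand, and $e_{y_j,\sigma(y_j)}$ is a fresh sample of $\mathcal G_{y_j}$. By Lemma 3.2, except with probability $\theta'$, we have $\|\Delta_{y_j}F_{j-1}\|\le\theta'\|F_{j-1}\|$ at this point. If that holds for all $j$, then
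$$\|F_r(X+Z_\ell)\|^2\le(1+\theta^2/M^2)^M\,P(X+Z_\ell)^2\le2P(X+Z_\ell)^2 .$$
Subtract the term $A=\emptyset$ and take a union bound over $j$ and $\ell$. Except with probability $(d+1)M\theta'\le(d+1)\theta$,
$$|\Delta_AP(X+Z_\ell)|\le B^{-|A|}|P(X+Z_\ell)|\qquad\text{for all $\ell$ and all nonempty }A\subseteq C. \tag{3}$$

*Step 3.* Condition on $(X,\sigma,C)$. If $C$ contains a heavy set, let $A$ be the first one in some fixed order. This choice does not depend on the $Z_\ell$. Lemma 3.3, applied to $G(z)=\Delta_AP(X+z)$, shows that except with probability $d^2\theta$,
$$|\Delta_AP(X)|\le2\max_\ell|\Delta_AP(X+Z_\ell)|. \tag{4}$$

Together, (2), (3) and (4) give
$$|\Delta_AP(X)|\le4(16M)^{-|A|}|P(X)|\le(4M)^{-|A|}|P(X)|,$$
which contradicts heaviness. So $C$ contains a heavy set only if one of the three steps fails. This has probability at most $(2d+2+d^2)\theta\le5d^2\theta=\eta^2/8$. ∎

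*Proof of Theorem 4.3.* By Lemma 4.4 and Markov's inequality, with probability at least $1-\eta$ the pair $(X,\sigma)$ is such that a random cluster contains a heavy set with probability at most $\eta/8$. For such a pair, the covering property shows that $T$ contains a heavy set with probability at most $\eta$.

If $T$ contains no heavy set, then
$$|P(X+\xi)-P(X)|=\Big|\sum_{\emptyset\ne A\subseteq T}\Delta_AP(X)\Big|\le\Big(\big(1+\tfrac1{4M}\big)^M-1\Big)|P(X)|\le\tfrac12|P(X)|.$$
The two values therefore have the same sign, or are both zero.

Finally, $X+\xi$ is a sum of at most $R$ unit vectors whose indices in $[m]$ are independent and uniform. Except with probability $R^2/m\le\eta$ these indices are distinct, and then $x^+=X$ and $x^-=X+\xi$. This proves the bound $3\eta$.

A hypothesis $h$ has agreement $\frac12+\frac12\mathbf E[h(x^+)-h(x^-)]$. The last assertion follows by a union bound over its $k$ PTFs. ∎

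## 5 Reduction from Label Cover

### 5.1 Label Cover with Large Lists

The next theorem is proved in Appendix B.

**Theorem 5.1.** *There are deterministic reductions from 3SAT formulas of size $N$ to Label Cover that map satisfiable formulas to instances of value $1$, and unsatisfiable formulas to $(d,L,\eta)$-sound instances, with the following running times.*

1. *For all parameters, time $N^{O(\log(2dL/\eta))}$. If $d,L,\eta$ are constants, then the degrees and the label sets have constant size.*
2. *If $d\le(\log N)^{1/4}$ and $\log(L/\eta)=o((\log N)^{1/4})$, time $N^{O(1)}$.*

### 5.2 The Reduction

Given $d$ and $0<\epsilon\le1/2$, let $\eta=\epsilon^2/2$. Take $K$ from Section 4.1, noting that it does not depend on $M$. Put
$$p=1/\lceil K/\epsilon\rceil,\qquad L=dp^{-d}=(2d/\epsilon)^{O(d)}.$$
For a Label Cover instance $\mathcal L$, run the test of Section 4 with $Y=\{(v,a):v\in V,\ a\in\Sigma_v\}$ and the following distributions.

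> **Probe.** Pick a uniform $v\in V$ and output $\{v\}\times\Sigma_v$.
>
> **Cluster.** Let $w\in W$ be the endpoint of a uniform edge. Form $H\subseteq\Sigma$ by including each label independently with probability $p$. Output all $(v,a)$ such that $\pi_e(a)\in H$ for some edge $e=(v,w)$.

We take $M$ to be the maximum degree times the maximum size of a label set. The sampler can be constructed in time $\mathrm{poly}(|\mathcal L|,L)$.

**Theorem 5.2.**

- *Completeness: If $\mathcal L$ has value $1$, then some monomial rejects every negative example and has error at most $\epsilon/2$.*
- *Soundness: If $\mathcal L$ is $(d,L,\eta/2)$-sound, then every function of at most $1/\epsilon$ PTFs of degree at most $d$ has agreement at most $1/2+3\epsilon/4$.*

*Proof of completeness.* Let $\Lambda$ satisfy all edges, and let $S=\{(v,\Lambda(v)):v\in V\}$. This set meets every probe. It meets a cluster exactly when $\Lambda(w)\in H$, which has probability $p$. Now apply Theorem 4.2. ∎

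Soundness is proved in Section 5.4.

### 5.3 Proof of Theorem 1.1

We compose Theorems 5.1 and 5.2. The sampler makes only uniform choices from finite ranges. A circuit can simulate these from fair bits with exponentially small error while staying inside the ranges, and the slack in Theorem 5.2 absorbs that error. Note also that increasing $d$ or decreasing $\epsilon$ only strengthens the two promises.

For (a), choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\alpha'+\beta'<1/4$. Run the reduction with
$$d=\lceil(\log N)^{\alpha'}\rceil,\qquad\log(1/\epsilon)=\lceil(\log N)^{\beta'}\rceil.$$
Then $\log(L/\eta)=O((\log N)^{\alpha'+\beta'})$, so part 2 of Theorem 5.1 applies. The running time and the dimension $n$ are polynomial in $N$. For large $N$ we get $d\ge(\log n)^\alpha$ and $\epsilon\le2^{-(\log n)^\beta}$.

For (b), choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\alpha'+\beta'=1$, and a constant $a$ such that $a\alpha'>(a+1)\alpha$ and $a\beta'>(a+1)\beta$. Use
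$$d=\lceil(\log N)^{a\alpha'}\rceil,\qquad\log(1/\epsilon)=\lceil(\log N)^{a\beta'}\rceil.$$
By part 1 of Theorem 5.1, the running time and $n$ are at most $2^{O((\log N)^{a+1})}$. The same two inequalities follow.

For (c), use part 1 with constant parameters. The quantities $K,M,R,m$ are then constants. One example is determined by a bounded number of uniform edges, one uniform vertex, and a bounded number of choices from bounded ranges, since $\sigma$ is needed only on $T$. Enumerating these choices gives a list of polynomial length. ∎

For Corollary 1.2, run the learner on the sampler and estimate its agreement within $\epsilon/3$ from $O(1/\epsilon^2)$ fresh examples. This decides 3SAT with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.

### 5.4 Soundness Analysis

By Theorem 4.3 and the choice $\eta=\epsilon^2/2$, the following lemma completes the proof of Theorem 5.2.

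**Lemma 5.3.** *If $\mathcal L$ is $(d,L,\eta/2)$-sound, then the clusters cover the probes.*

*Proof.* Let $\Phi$ be as in Definition 4.1. Let $V'$ be the set of vertices whose probe contains a member of $\Phi$, and suppose $|V'|>\eta|V|$. For each $v\in V'$ fix such a member $\{v\}\times A_v$, so that $1\le|A_v|\le d$.

For $w\in W$, consider the sets $\pi_e(A_v)$ over all edges $e=(v,w)$ with $v\in V'$. Choose a maximal pairwise disjoint collection of them. Call $w$ *rich* if this collection has at least $p^{-d}$ members, and in that case set $S_w=\emptyset$. Otherwise let $S_w$ be the union of the collection. Then $|S_w|\le L$, and by maximality $S_w$ meets every one of the sets $\pi_e(A_v)$ at $w$.

Suppose that at least half of the edges at some $v\in V'$ lead to vertices that are not rich. By averaging, some $a\in A_v$ has $\pi_e(a)\in S_w$ for at least a $1/(2d)$ fraction of the edges at $v$. By soundness, such vertices form at most an $\eta/2$ fraction of $V$. Hence more than an $\eta/4$ fraction of all edges end at rich vertices.

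At a rich vertex, each of the disjoint sets lies in $H$ independently with probability at least $p^d$. So at least one of them lies in $H$ with probability at least $1-1/e>1/2$. When $\pi_e(A_v)\subseteq H$, the cluster contains $\{v\}\times A_v$. A random cluster thus contains a member of $\Phi$ with probability greater than $\eta/8$. ∎

# Appendix

## A Proof of the Stability Lemma (Lemma 3.1)

Call an ordered edge $(x,y)$ *bad* if $|P(y)-P(x)|>\theta|P(x)|$. Bad edges stay bad when a small enough constant is added to $P$. We may therefore assume that $P$ has no zeros on the cube. Put $\varphi=\ln P^2$.

We first prove two estimates on a cube $\{0,1\}^k$ with $k=2r+1\ge3$, using the counting inner product. Let $V_j$ be the space of functions of degree at most $j$. The space $V_r$ has dimension $h=2^{k-1}$. Let $\Pi$ be the orthogonal projection onto it. Expanding in characters shows that for neighbors $x,y$,
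$$\Pi_{xy}=2^{-k}\binom{2r}{r}\ge\frac1{4\sqrt k}.$$
There are $k2^k$ ordered edges, so every nonnegative function $g$ satisfies
$$\mathbf E_{\text{edge }(x,y)}\,g(x,y)\le16\cdot2^{-k}\sum_{x,y}\Pi_{xy}^2\,g(x,y). \tag{5}$$

Every coefficient $\binom kj$ is at most $2^k/\sqrt k$. Thus the dimensions of $V_{r-d}$ and $V_{r+d}$ differ from $h$ by at most $\delta=d2^k/\sqrt k$.

Suppose $\Pi'$ is the orthogonal projection onto an $h$-dimensional space whose intersection with $V_r$ has dimension at least $h-\delta$. Then
$$\sum_{x,y}|\Pi_{xy}-\Pi'_{xy}|^2=2h-2\operatorname{tr}(\Pi\Pi')\le2\delta. \tag{6}$$
This also holds for complex-valued functions.

**Claim A.1.** *A random edge of $\{0,1\}^k$ has $|\varphi(x)-\varphi(y)|>k^2$ with probability at most $96d/\sqrt k$.*

*Proof.* Let $\Pi'$ project onto $P\cdot V_r$. Both $V_r$ and $P\cdot V_r$ are $h$-dimensional subspaces of $V_{r+d}$, so (6) applies. We show below that
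$$\sum_{x,y}(\Pi'_{xy})^2|\varphi(x)-\varphi(y)|\le k2^k. \tag{7}$$
Since $\Pi_{xy}^2\le2(\Pi'_{xy})^2+2(\Pi_{xy}-\Pi'_{xy})^2$, inequalities (5)–(7) bound the probability by $32/k+64d/\sqrt k$, which proves the claim.

Let $E$ be the $2^k\times h$ matrix whose columns are the $\pm1$ characters of degree at most $r$. For a set $B$ of $h$ rows, let $E_B$ be the corresponding submatrix and let $\varphi(B)=\sum_{x\in B}\varphi(x)$. By the Cauchy–Binet formula,
$$F(z):=\ln\det\big(E^{\mathsf T}\operatorname{diag}(e^{z\varphi})E\big)=\ln\sum_B\det(E_B)^2e^{z\varphi(B)}.$$
The right side shows that $F$ is convex. The determinant expression gives $F(0)=hk\ln2$ and $F'(1)=\sum_x\varphi(x)\Pi'_{xx}$.

Choose a basis $B^*$ of rows greedily, in decreasing order of $\varphi$. Since $\det E_{B^*}$ is a nonzero integer, $F(1)\ge\varphi(B^*)$. Convexity gives $F'(1)\ge F(1)-F(0)$, and so
$$\varphi(B^*)-\sum_x\varphi(x)\Pi'_{xx}\le hk\ln2. \tag{8}$$

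Consider a level set $A=\{x:\varphi(x)>u\}$. The principal submatrix $\Pi'_{AA}$ has the same rank as the rows of $E$ in $A$. By the greedy choice, this rank is $|B^*\cap A|$. Its nonzero eigenvalues $\mu_i$ lie in $(0,1]$. Using $(\Pi')^2=\Pi'$, we obtain
$$\sum_{x\in A,\,y\notin A}(\Pi'_{xy})^2=\sum_i\mu_i(1-\mu_i)\le\sum_i(1-\mu_i)=|B^*\cap A|-\sum_{x\in A}\Pi'_{xx}.$$
Integrate over $u\ge\min\varphi$. The left side becomes half the sum in (7). The right side becomes the left side of (8), because $|B^*|=\operatorname{tr}\Pi'=h$. This proves (7). ∎

**Claim A.2.** *For every $\tau>0$, the probability that a random edge $(x,y)$ of $\{0,1\}^k$ is bad and has $\tau\le|P(x)|\le2\tau$ is at most $320d/(\theta^2\sqrt k)$.*

*Proof.* Work over $\mathbb C$, and let $\psi=(P-i\tau)/(P+i\tau)$, so that $|\psi|=1$. The projection onto $\psi V_r$ has entries $\psi(x)\Pi_{xy}\overline{\psi(y)}$. The space
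$$(P-i\tau)V_{r-d}=\psi\cdot(P+i\tau)V_{r-d}$$
lies in both $V_r$ and $\psi V_r$, and has dimension at least $h-\delta$. By (5) and (6),
$$\mathbf E_{\text{edge}}|\psi(x)-\psi(y)|^2\le32d/\sqrt k.$$

For an edge as in the claim, put $u=|P(y)-P(x)|/|P(x)|>\theta$. Then
$$|\psi(x)-\psi(y)|^2=\frac{4\tau^2(P(x)-P(y))^2}{(P(x)^2+\tau^2)(P(y)^2+\tau^2)}\ge\frac{u^2}{2((1+u)^2+1)}\ge\frac{\theta^2}{10}.$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 3.1.* Let $k,k'\ge3$ be odd, with $kk'\le t$. Choose a uniform $z\in\{0,1\}^t$, random disjoint sets $I_1,\dots,I_k\subseteq[t]$ of size $k'$, and uniform subsets $J_j\subseteq I_j$. The function
$$b\mapsto P(z\oplus b_1\mathbf 1_{J_1}\oplus\dots\oplus b_k\mathbf 1_{J_k})$$
has degree at most $d$ on $\{0,1\}^k$. A random edge of this cube maps to two independent uniform points $x,x'$ of a random $k'$-dimensional subcube of $\{0,1\}^t$. By Claim A.1, $|\varphi(x)-\varphi(x')|\le k^2$ except with probability $96d/\sqrt k$.

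Let $y$ be a random neighbor of $x$ within the subcube. Then $(x,y)$ is a uniform edge of $\{0,1\}^t$. Condition on the subcube and on $x'$. The values of $|P(x)|$ allowed by $|\varphi(x)-\varphi(x')|\le k^2$ are covered by $3k^2$ intervals of the form $[\tau,2\tau]$. Applying Claim A.2 on the subcube to each interval gives
$$\Pr[(x,y)\text{ is bad}]\le\frac{96d}{\sqrt k}+\frac{960\,dk^2}{\theta^2\sqrt{k'}}.$$
Each term is at most $\theta/2$ for suitable $k=O(d^2/\theta^2)$ and $k'=O(d^{10}/\theta^{14})$. ∎

## B Hardness of Label Cover with Large Lists (Theorem 5.1)

For part 1 we use the PCP theorem with parallel repetition [Raz98], in the regular form of [Fei98]. For each $u$, it produces in time $N^{O(u)}$ an instance whose degrees and label sets have size at most $7^u$. The value is $1$ if the formula is satisfiable and $2^{-\Omega(u)}$ otherwise.

If an instance is not $(d,L,\eta)$-sound, then labeling each $w$ by a random member of $S_w$ shows that its value is at least $\eta/(2dL)$. Hence $u=O(\log(2dL/\eta))$ suffices.

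The rest of this appendix proves part 2. Put $\lambda=(\log N)^{1/4}$ and assume that $N$ is large. We use two known theorems.

**Theorem B.1** ([DFKRS11]; see [DHK15, Theorem 1.5]). *There are a constant $q$ and a polynomial-time reduction from 3SAT to systems of $q$-ary constraints over an alphabet of size $2^{O(\lambda)}$. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment satisfies at most a $2^{-\lambda}$ fraction of the constraints.*

The *line agreement* of $f:\mathbb F^m\to\mathbb F$ at degree $D$ is the average, over all lines, of the best agreement of $f$ on the line with a univariate polynomial of degree at most $D$.

**Theorem B.2** ([HKSS24, Theorem 1.5], improving [AS03]). *There is a constant $\tau_0\in(0,1]$ such that the following holds whenever $\delta>(D/|\mathbb F|)^{\tau_0}$. If $f$ has line agreement at least $2\delta$ at degree $D$, then some polynomial of degree at most $D$ agrees with $f$ on at least a $\delta$ fraction of $\mathbb F^m$.*

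### B.1 Decoding on Surfaces

Let $\mathbb F$ be a prime field and $r$ a constant. A random *surface through* $x_1,\dots,x_r\in\mathbb F^m$ is defined as follows. Pick $x_0,y\in\mathbb F^m$ uniformly. Let $\gamma$ be the curve of degree at most $r$ with $\gamma(i)=x_i$ for $0\le i\le r$, and set
$$\Gamma(a,b)=\gamma(a)+by.$$
Call $(a,b)\in\mathbb F^2$ *generic* if $a\notin\{1,\dots,r\}$. For each such $a$, the vectors $\gamma(a)$ and $y$ are independent and uniform. We need the following version of a standard list-decoding argument.

**Lemma B.3.** *Let $\mathbb F$ be large, $D\le|\mathbb F|^{1/2}$, and $|\mathbb F|^{-\tau_0/10}\le\rho\le1$. Every $f:\mathbb F^m\to\mathbb F$ has a list of $O(\rho^{-2})$ polynomials of degree at most $D$ with the following property. For any $x_1,\dots,x_r$, except with probability $\rho$ over a surface $\Gamma$ through them, every bivariate polynomial of degree at most $D$ that agrees with $f\circ\Gamma$ on at least a $\rho$ fraction of the generic pairs equals $Q\circ\Gamma$ for some listed $Q$.*

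*Proof.* The assumptions give $D/|\mathbb F|=o(\rho^4)$ and $(D/|\mathbb F|)^{\tau_0}=o(\rho^2)$. List all polynomials of degree at most $D$ whose agreement with $f$ is at least $\rho^2/16$. Two of them agree on at most a $D/|\mathbb F|$ fraction of points, so by inclusion–exclusion the list has size $O(\rho^{-2})$.

Define $f'(z)=z_1^{D+1}$ wherever $f$ agrees with a listed polynomial, and $f'=f$ elsewhere. Every polynomial of degree at most $D$ has agreement at most $\rho^2/16+(D+1)/|\mathbb F|<\rho^2/8$ with $f'$. By Theorem B.2, the line agreement of $f'$ is less than $\rho^2/4$.

Suppose the conclusion fails for $\Gamma$, with witness $A$. For each listed $Q$, the polynomial $A-Q\circ\Gamma$ is nonzero and has degree at most $rD$. Discarding the zeros of these polynomials, we see that $A$ agrees with $f'\circ\Gamma$ on at least a $\rho-O(\rho^{-2}rD/|\mathbb F|)\ge\rho/2$ fraction of the generic pairs.

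Now restrict to the lines $b\mapsto\Gamma(a,b)$. If failure had probability greater than $\rho$, the line agreement of $f'$ would be at least $\rho^2/2-\Pr[y=0]>\rho^2/4$. This is a contradiction. ∎

### B.2 The Outer Instance

Start with the system from Theorem B.1. Embed its alphabet in a prime field $\mathbb F$ with $2^{4\lambda}\le|\mathbb F|\le2^{O(\lambda)}$. Values outside the alphabet violate every constraint in which they occur. Let $h=2^{\lceil\lambda\rceil}$, and identify the variables with points of $\{0,\dots,h-1\}^{m_1}$, where $m_1=O(\log N/\lambda)$. Set
$$D_0=qm_1h,\qquad m_2=2\lceil\log_2(D_0+1)\rceil,\qquad D_2=(q+1)m_2,\qquad D_1=D_0D_2.$$
Then $m_2$ and $D_2$ are $O(\lambda)$, and $D_1\le|\mathbb F|^{1/2}$.

The outer instance has $W_1=\mathbb F^{m_1}$, with labels in $\mathbb F$. A vertex $v\in V_1$ is a constraint together with a choice of $(x_0,y)$, which defines a surface $\Gamma$ through its $q$ variables. The labels of $v$ are the bivariate polynomials $A$ of degree at most $D_1$ such that $A(1,0),\dots,A(q,0)$ satisfy the constraint. Each generic pair $u$ gives an edge, denoted $(v,u)$, which ends at $\Gamma(u)$ and has projection $A\mapsto A(u)$. The graph is biregular and has size $N^{O(1)}$. Its label sets will never be written down.

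A satisfying assignment extends to a polynomial on $\mathbb F^{m_1}$ of degree at most $m_1h$. Its restrictions satisfy all edges, using labels of degree at most $D_0$.

For an unsatisfiable formula, apply Lemma B.3 to any labeling $f$ of $W_1$. Outside a $\rho$ fraction of $V_1$, a vertex can have a $\rho$ fraction of its edges satisfied only if some listed polynomial satisfies its constraint. The value is therefore at most $2\rho+O(\rho^{-2})2^{-\lambda}$. With $\rho=\max(|\mathbb F|^{-\tau_0/10},2^{-\lambda/3})$, this is $2^{-\Omega(\lambda)}$.

### B.3 Composition

Define $\iota:\mathbb F^2\to\mathbb F^{m_2}$ by $\iota(a,b)=(a^{2^j},b^{2^j})_{0\le j<m_2/2}$. Writing exponents in binary shows that each bivariate $A$ of degree at most $D_0$ equals $\hat A\circ\iota$ for a multilinear $\hat A$. Conversely, if $Q$ has degree at most $D_2$, then $Q\circ\iota$ has degree at most $D_1$.

The final instance has $W=V_1\times\mathbb F^{m_2}$, with labels in $\mathbb F$. Let $k=8d$. There is one vertex of $V$ for each outcome of the following experiment.

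1. Pick a uniform $w\in W_1$, and number its edges $0,\dots,g-1$.
2. For a fixed prime $g'\in[g,2g]$, pick uniform $s_0,s_1$ modulo $g'$. For $i\in[k]$, let $(v_i,u_i)$ be the edge numbered $((s_0+is_1)\bmod g')\bmod g$.
3. For each $i$, pick a random surface $\Gamma_i$ in $\mathbb F^{m_2}$ through $\iota(1,0),\dots,\iota(q,0),\iota(u_i)$.

Given $w$, any two of the $k$ edges take any specified pair of values with probability at most $4/g^2$.

A label is a tuple $(B_1,\dots,B_k)$ of bivariate polynomials of degree at most $D_2$, subject to two conditions. For each $i$, the values $B_i(1,0),\dots,B_i(q,0)$ must satisfy the constraint of $v_i$. In addition, $B_i(q+1,0)$ must be the same for all $i$. For each $i$ and each generic pair $u$, there is an edge to $(v_i,\Gamma_i(u))$ with projection $B_i(u)$.

**Size.** Since $k=O(\lambda)$, the graph has size $N^{O(1)}|\mathbb F|^{2km_2}=N^{O(1)}$. Each vertex has at most $|\mathbb F|^{k(D_2+1)^2}=2^{O(\lambda^4)}=N^{O(1)}$ labels.

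**Completeness.** Let $A_v$ be the satisfying outer labels of degree at most $D_0$. Give $(v,z)\in W$ the label $\hat A_v(z)$, and take $B_i=\hat A_{v_i}\circ\Gamma_i$. These tuples meet both conditions, and all edges are satisfied.

**Soundness.** Fix lists of size at most $L$ on $W$. For each $v\in V_1$, cover the lists on $\{v\}\times\mathbb F^{m_2}$ by $L$ functions $f_{v,1},\dots,f_{v,L}$. Apply Lemma B.3 to each function, with degree $D_2$ and $\rho=\eta/(2kL)=2^{-o(\lambda)}$. Let $\mathcal A_v$ consist of the outer labels of $v$ that equal $Q\circ\iota$ for some $Q$ in one of the resulting lists. These sets have size at most $J=O(L\rho^{-2})=2^{o(\lambda)}$.

Say that two outer edges $(v,u)$ and $(v',u')$ at $w$ *collide* if $A(u)=A'(u')$ for some $A\in\mathcal A_v$ and $A'\in\mathcal A_{v'}$. Let $\chi$ be the collision probability of two independent edges at a uniform $w$. Label each $v$ by a random member of $\mathcal A_v$. Independently, label each $w$ by $A'(u')$, for a random edge $(v',u')$ at $w$ and a random $A'\in\mathcal A_{v'}$. (When a set is empty, the choice is immaterial.) This satisfies at least a $\chi/J^2$ fraction of the outer edges in expectation, so $\chi\le J^22^{-\Omega(\lambda)}$.

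Now consider a vertex of $V$ with a label $(B_1,\dots,B_k)$ that agrees with the lists on at least a $1/(2d)$ fraction of its edges. At least two indices $i$ have agreement at least $1/(4d)$, because $1/k+1/(4d)<1/(2d)$. For each of them, $B_i$ agrees with some $f_{v_i,j}\circ\Gamma_i$ on at least a $1/(4dL)\ge\rho$ fraction of the generic pairs.

Outside a $kL\rho=\eta/2$ fraction of $V$, the conclusion of Lemma B.3 holds for all pairs $(\Gamma_i,f_{v_i,j})$. In that case each of our two indices has $B_i=Q_i\circ\Gamma_i$ for a listed $Q_i$. The first condition on labels gives $Q_i\circ\iota\in\mathcal A_{v_i}$. Since $Q_i(\iota(u_i))=B_i(q+1,0)$, the second condition shows that the two outer edges collide.

The fraction of vertices of $V$ that have such a label is therefore at most
$$\eta/2+4k^2\chi\le\eta/2+2^{o(\lambda)-\Omega(\lambda)}\le\eta .$$
So the instance is $(d,L,\eta)$-sound, which completes the proof of Theorem 5.1. ∎
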